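# Minimal Fairness Metrics Beyond Linear Models: A Threshold at the Euclidean Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear model, one weighted $L^1$ metric certifies individual fairness and lies below every weighted $L^p$ metric that does so. We determine how far this theorem of Yeom and Fredrikson extends to nonlinear models. We allow the model to change by $\epsilon$ in root mean square on a strongly log-concave population, and we allow the metric to be inflated by a factor $K$. There are two main findings. First, there is a threshold at $p=2$. For $p\ge2$ the factor $K$ does not depend on the number $d$ of features, whereas for $1<p<2$ an explicit model forces $K\ge(1-\epsilon-o(1))d^{1-1/p}$, which is essentially the trivial bound. Second, we find the optimal factor at the threshold. It is $\exp((1+o(1))/\epsilon^2)$ for arbitrary fair models, and $\epsilon^{-2/s+o(1)}$ for binary classifiers smoothed with Gaussian noise of variance $s$.

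## 1 Introduction

A model that makes decisions about people is easier to audit if we know how much each feature can affect its output. *Individual fairness* [Dwork et al., 2012] under a weighted $L^1$ metric gives this information, since every feature receives one number that bounds its effect on every person. Yeom and Fredrikson [2020, Theorem 2] showed that this is the best description of a linear model. The $L^1$ metric weighted by its absolute coefficients lies below every weighted $L^p$ metric under which it is fair.

This fails for nonlinear models. The score $\max_i x_i$ is fair under every standard $L^p$ metric, but its smallest $L^1$ metric has all weights equal to one and exceeds the $L^p$ metric by a factor of up to $d^{1-1/p}$. We ask whether a small change to the model can remove such failures. Only the size of the change is averaged over a population. The new model must be exactly fair on all pairs of inputs.

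In Section 4, we show that the answer changes at $p=2$. A model that is fair under the standard $L^p$ metric with $p\ge2$ is close to one whose *worst-case* sensitivity to each feature is at most a dimension-free multiple of the original *average* sensitivity. Up to that multiple, the resulting metric lies below all weighted $L^p$ fairness metrics of the original model at once. For $1<p<2$, we construct a model for which changes of size $\epsilon$ save only a factor of $1-\epsilon$.

In Section 5, we turn to Gaussian smoothing. Any $L^1$ guarantee that holds for all smoothed classifiers has weights of Euclidean norm $\Omega(\sqrt d)$. After a change of size $\epsilon$, the norm can be reduced to $\epsilon^{-2/s+o(1)}$, so that a typical feature has weight $O(1/\sqrt d)$. An example shows that this exponent is optimal. We then approximate arbitrary fair models by smoothed ones and obtain the optimal factor $\exp((1+o(1))/\epsilon^2)$ at $p=2$.

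The main upper bounds allow dependent, non-Gaussian features, while the lower bounds above already hold for the standard Gaussian population. Finally, Section 6 shows that log-concavity alone would not suffice.

## 2 Related Work

Dwork et al. [2012] take the similarity metric as given. Later work learns it from human judgments or data [Ilvento, 2020; Mukherjee et al., 2020], and Yeom and Fredrikson [2020] read it off the model. The latter also enforce metrics by randomized smoothing [Cohen et al., 2019]. Yang et al. [2020] and Levine and Feizi [2021] improve the $L^1$ guarantees of smoothing, but these guarantees must hold for all base classifiers. Our weights are adapted to the model.

The closest structural results are junta theorems, which descend from Kahn et al. [1988] and Friedgut [1998]. Austin [2016] proves that $L^\infty$-Lipschitz functions on suitable product spaces are close to functions of boundedly many coordinates. This gives a dimension-free answer to our question for $p=\infty$ and independent features. No junta theorem holds at $p=2$, as $d^{-1/2}\sum_i x_i$ shows. Nor can one reduce to linear models, since Mossel and Neeman [2016] exhibit noise-stable sets that are asymptotically uncorrelated with every half-space. We know of no published dimension-free bound at $p=2$, even for Gaussian populations.

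Our proofs borrow several ideas. Distance to a Lipschitz class has been bounded by coordinatewise violations on product domains [Berman et al., 2014; Chakrabarty et al., 2015]. The last assertion of Lemma 2 is an analogue of the directed Poincaré inequalities that Ferreira Pinto [2024] and Fei and Ferreira Pinto [2025] prove for monotonicity using a nonlinear heat flow. Theorem 5 uses Gross's [1975] proof of Nelson's [1973] hypercontractive inequality, run along the heat flow much as in Chen et al. [2022]. The differential identities and the log-convexity in Lemma 8 are due to Klartag and Putterman [2023], and passing from log-convexity to approximation is a familiar device in control theory. We prove the versions that we need.

## 3 Background

We write $|x|_p$ for the $\ell_p$ norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $q$ for the exponent with $1/p+1/q=1$.

**Definition 1 (Weighted $L^p$ metric).** A *weighted $L^p$ metric* has the form $D(x,y)=|(\lambda_i(x_i-y_i))_i|_p$ with $\lambda_i\ge0$. We write $D_p(x,y)=|x-y|_p$ for the standard metric, and $D_w(x,y)=\sum_iw_i|x_i-y_i|$ for the $L^1$ metric with weight vector $w$.

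By Hölder's inequality, $D_w\le K D_p$ if and only if $|w|_q\le K$.

**Definition 2 (Individual fairness).** A model $h:\mathbb R^d\to\mathbb R$ is *fair* under $D$ if $|h(x)-h(y)|\le D(x,y)$ for all $x,y$. The set of models that are fair under $D_w$ is denoted by $\mathcal F_w$.

This covers binary classification under total variation distance, with $h$ the probability of one class. A Lipschitz function $g$ belongs to $\mathcal F_w$ exactly when $|\partial_ig|\le w_i$ almost everywhere for each $i$.

**Definition 3 (Population).** A *population* is a probability measure $\mu$ on $\mathbb R^d$ with density $e^{-U}$, where $U$ is smooth and $\nabla^2U\succeq I$.

Examples include nondegenerate Gaussians with covariance at most $I$, reweighted by any smooth positive log-concave function. Unless indicated otherwise, $\mathbb E$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $\operatorname{dist}$ is the distance in this space. The distance to the closed convex set $\mathcal F_w$ is attained. The space $H^1$ consists of the functions that lie in $L^2(\mu)$ together with their weak gradients, and $C_c^\infty$ is dense in it.

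We use three standard facts. First, a probability measure $\nu$ with density $e^{-W}$ and $\nabla^2W\succeq I/c$ satisfies the Poincaré and log-Sobolev inequalities [Brascamp and Lieb, 1976; Bakry and Émery, 1985]
$$\operatorname{Var}_\nu(u)\le c\,\mathbb E_\nu|\nabla u|^2,\qquad \operatorname{Ent}_\nu(u^2)\le2c\,\mathbb E_\nu|\nabla u|^2, \tag{1}$$
where $\operatorname{Ent}(F)=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. The convolution $\mu_t=\mu*N(0,tI)$ has density $e^{-U_t}$ with $\nabla^2U_t\succeq I/(1+t)$.

Second, the adjoint of the gradient is $\delta V=\nabla U\cdot V-\operatorname{div}V$. For compactly supported vector fields with components in $H^1$, integration by parts gives Bochner's identity
$$\|\delta V\|^2=\mathbb E[V\cdot\nabla^2U\,V]+\mathbb E\sum_{i,j}\partial_jV_i\,\partial_iV_j. \tag{2}$$

Third, if $\mu$ is the standard Gaussian, then $\operatorname{Cov}(u,g)=\int_0^1\mathbb E[\nabla u(X)\cdot\nabla g(X_\rho)]\,d\rho$, where $X$ and $X_\rho$ are $\rho$-correlated standard Gaussian vectors [Houdré et al., 1998]. For this population and every $u\in H^1$ of mean zero, it follows that
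$$\operatorname{dist}(h,\mathcal F_w)\le\epsilon\quad\text{implies}\quad\sum_iw_i\,\mathbb E|\partial_iu|\ge\langle u,h\rangle-\epsilon\|u\|. \tag{3}$$

## 4 Minimal Metrics of Nonlinear Models

We measure how nearly a model behaves like a linear one by the factor needed to fit an $L^1$ metric below its $L^p$ metric.

**Definition 4 (Inflation).** For a population $\mu$ and a model $h$, let
$$\kappa_p(h,\epsilon)=\inf\{|w|_q:\operatorname{dist}(h,\mathcal F_w)\le\epsilon\}.$$
Let $K_p(d,\epsilon)$ be its supremum over all populations on $\mathbb R^d$ and all models that are fair under $D_p$, and let $K_p(\epsilon)=\sup_dK_p(d,\epsilon)$.

A linear model that is fair under $D_p$ has $\kappa_p(h,0)\le1$. In general, taking every weight equal to one gives the trivial bound $K_p(d,\epsilon)\le d^{1-1/p}$.

### 4.1 Metrics with $p\ge2$

Theorem 1 shows that the average absolute partial derivatives can take the place of the absolute coefficients of a linear model.

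**Theorem 1 (Dimension-free inflation).** *Let $h\in H^1$ and $a_i=\mathbb E|\partial_ih|$. Then $D_a\le D$ for every weighted $L^p$ metric $D$ under which $h$ is fair, and for all $M\ge e$,*
$$\operatorname{dist}(h,\mathcal F_{Ma})\le3\|\nabla h\|(\ln M)^{-1/4}.$$
*In particular, $K_p(\epsilon)\le\exp(81/\epsilon^4)$ for $2\le p\le\infty$ and $0<\epsilon\le1$.*

The proof penalizes the part of the gradient that exceeds the weights. For given $w$, define $\operatorname{ex}(z)_i=\operatorname{sgn}(z_i)(|z_i|-w_i)_+$. Then $\pi(z)=z-\operatorname{ex}(z)$ is the projection of $z$ onto the box $\prod_i[-w_i,w_i]$.

**Lemma 2.** *Let $h\in H^1$ and $0<t\le T$. There are $v\in H^1$ and a vector field $V$ with components in $H^1$ such that*
$$\|V\|^2+\frac{t}{2T}\|\nabla V\|^2\le\|h-v\|^2, \tag{4}$$
$$\|h-v\|^2+T\|\operatorname{ex}(\nabla v)\|^2\le\langle V,\operatorname{ex}(\nabla h)\rangle+\frac t4\|\nabla h\|^2. \tag{5}$$
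*Moreover,*
$$\operatorname{dist}(h,\mathcal F_w)\le\|\operatorname{ex}(\nabla h)\|. \tag{6}$$

*Proof.* Let $v$ minimize the convex, continuous and coercive functional
$$\|h-v\|^2+t\|\nabla v\|^2+T\|\operatorname{ex}(\nabla v)\|^2$$
over $H^1$. Put $u=h-v$ and $V=t\nabla v+T\operatorname{ex}(\nabla v)$. The optimality condition is $\langle V,\nabla\zeta\rangle=\langle u,\zeta\rangle$ for all $\zeta\in H^1$, so $\delta V=u$ weakly. Taking $\zeta=u$ gives
$$\begin{aligned}\|u\|^2={}&\langle V,\operatorname{ex}(\nabla h)\rangle+t\langle\nabla v,\pi(\nabla h)-\nabla v\rangle\\&+T\langle\operatorname{ex}(\nabla v),\pi(\nabla h)-\pi(\nabla v)\rangle-T\|\operatorname{ex}(\nabla v)\|^2.\end{aligned}$$
The second term is at most $t\|\nabla h\|^2/4$. The third is nonpositive because $\pi$ is a projection onto a convex set. This proves (5).

For (4), we use interior elliptic regularity: if $\Phi$ is Lipschitz and strongly monotone, $v\in H^1_{\rm loc}$, and $\operatorname{div}\Phi(\nabla v)\in L^2_{\rm loc}$, then $v\in H^2_{\rm loc}$. (The difference-quotient proof in [Evans, 2010, Section 8.3.1] uses only these two properties of $\Phi$.) This applies because $\operatorname{div}V=\nabla U\cdot V-u$.

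Each $V_i$ is a piecewise linear function of $\partial_iv$ with slopes in $[t,2T]$. Hence $\partial_jV_i=\alpha_i\partial_{ij}v$ almost everywhere, with $\alpha_i(x)\in[t,2T]$. Writing $c=t/(2T)$, we obtain
$$\sum_{i,j}\partial_jV_i\,\partial_iV_j=\sum_{i,j}\alpha_i\alpha_j(\partial_{ij}v)^2\ge c|\nabla V|^2.$$
Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $|\nabla\chi|\le\theta$. Then $\delta(\chi V)=\chi u-V\cdot\nabla\chi$, and
$$\begin{aligned}\sum_{i,j}\partial_j(\chi V_i)\,\partial_i(\chi V_j)&\ge c\chi^2|\nabla V|^2-2\theta\chi|\nabla V||V|\\&\ge(c-\theta)\chi^2|\nabla V|^2-\theta|V|^2.\end{aligned}$$
Applying (2) to $\chi V$ yields
$$(\|u\|+\theta\|V\|)^2\ge\|\chi V\|^2+(c-\theta)\|\chi\nabla V\|^2-\theta\|V\|^2.$$
Letting $\chi\uparrow1$ and $\theta\to0$ proves (4).

Finally, let $T\to\infty$ with $t=1/T$. Since $\|V\|\le\|u\|$, inequality (5) shows that $\limsup\|h-v\|\le\|\operatorname{ex}(\nabla h)\|$ and that $\|\operatorname{ex}(\nabla v)\|\to0$. The minimizers are bounded in $H^1$, because $|\nabla v|\le|w|+|\operatorname{ex}(\nabla v)|$. By weak lower semicontinuity, a weak limit point $g$ satisfies $\operatorname{ex}(\nabla g)=0$ and $\|h-g\|\le\|\operatorname{ex}(\nabla h)\|$. This proves (6). ∎

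*Proof of Theorem 1.* The first claim uses the sign-flipping argument of Yeom and Fredrikson. Fix $z\in\mathbb R^d$. At each point $x$ of differentiability, a suitable choice of $z_i'=\pm z_i$ gives
$$\sum_i|\partial_ih(x)||z_i|=\nabla h(x)\cdot z'\le D(0,z')=D(0,z).$$
Averaging over $x$ shows that $D_a\le D$.

Now apply Lemma 2 with $w=Ma$, $T=1$ and $t=(\ln M)^{-1/2}$. Write $u=h-v$ and $S=\|\nabla h\|$. The $i$-th component of $\operatorname{ex}(\nabla h)$ vanishes outside $A_i=\{|\partial_ih|>Ma_i\}$, and $\mu(A_i)\le1/M$.

We use the entropy inequality $\mathbb E[FG]\le\operatorname{Ent}(F)+\mathbb EF\ln\mathbb Ee^G$ with $F=V_i^2$ and $G=(\ln M)\mathbf 1_{A_i}$, for which $\mathbb Ee^G\le2$. Together with (1) and (4), it gives
$$\ln M\sum_i\mathbb E[V_i^2\mathbf 1_{A_i}]\le2\|\nabla V\|^2+\|V\|^2\le\frac4t\|u\|^2.$$
Since $1/\ln M=t^2$, the Cauchy–Schwarz inequality shows that
$$\langle V,\operatorname{ex}(\nabla h)\rangle\le2\sqrt t\,S\|u\|\le\tfrac12\|u\|^2+2tS^2.$$
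Substituting into (5), we get $\frac12\|u\|^2+\|\operatorname{ex}(\nabla v)\|^2\le\frac94tS^2$. Applying (6) to $v$ then gives
$$\operatorname{dist}(h,\mathcal F_w)\le\|u\|+\|\operatorname{ex}(\nabla v)\|\le\sqrt3\cdot\tfrac32\sqrt t\,S\le3\sqrt t\,S.$$

If $h$ is fair under $D_p$ with $p\ge2$, then $|\nabla h|\le|\nabla h|_q\le1$ and $|a|_q\le1$. The last claim follows by taking $\ln M=81/\epsilon^4$. ∎

The exponential dependence on $1/\epsilon$ cannot be avoided. For Gaussian populations, we can also identify the order of the exponent for all $p\ge2$.

**Theorem 3.** *Let $K_p^{\rm G}(\epsilon)$ be defined like $K_p(\epsilon)$, but with Gaussian populations only. For all sufficiently small $\epsilon$ and all $2\le p\le\infty$,*
$$\exp(1/(11\epsilon^2))\le K_p^{\rm G}(\epsilon)\le\exp(9/\epsilon^2).$$

*Proof.* For the lower bound, take the standard Gaussian population, $h(x)=\max_ix_i$, and $u=h-\mathbb Eh$. After a shift, $\sqrt{2\ln d}\,h$ converges in distribution to the Gumbel law, whose variance is $\pi^2/6$. Thus $\|u\|^2\ge0.8/\ln d$ for large $d$.

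With $d=\lfloor e^{1/(5\epsilon^2)}\rfloor$, we have $\|u\|\ge2\epsilon$. Since $\mathbb E|\partial_iu|=1/d$, implication (3) gives $|w|_1/d\ge2\epsilon^2$. Hence $|w|_q\ge2\epsilon^2d^{1/q}\ge2\epsilon^2\sqrt d$, which suffices.

For the upper bound, let $h$ be fair under $D_p$, and let $P$ be its projection onto the polynomials of degree at most $k$. The Hermite expansion shows that $\|h-P\|\le(k+1)^{-1/2}$, and that $\partial_iP$ is the projection of $\partial_ih$ onto degree at most $k-1$. Nelson's inequality states that $\|F\|_{L^4}^2\le3^k\|F\|^2$ for polynomials of degree at most $k$. It gives $\|\partial_iP\|_{L^4}^2\le3^k\langle\partial_iP,\partial_ih\rangle$, so by Hölder's inequality
$$\|\partial_iP\|_{L^4}\le3^k\|\partial_ih\|_{L^{4/3}}\le3^k(a_i\|\partial_ih\|)^{1/2}.$$
Therefore $\mathbb E(|\partial_iP|-Ma_i)_+^2\le81^k\|\partial_ih\|^2/M^2$, and (6) gives $\operatorname{dist}(P,\mathcal F_{Ma})\le9^k/M$. Take $k=\lfloor4/\epsilon^2\rfloor$ and $M=2\cdot9^k/\epsilon$, and note that $4\ln9<9$. ∎

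### 4.2 Metrics with $p<2$

When $p<2$, the sign of a sum of many features is usually expensive to change in the $L^p$ metric. A fair model can therefore use such signs to select a single feature on which to base its output. This is a continuous version of the classical addressing function.

**Theorem 4 (Polynomial inflation).** *Fix $1<p<2$ and $0<\epsilon<1$. As $d\to\infty$,*
$$K_p(d,\epsilon)\ge(1-\epsilon-o(1))\,d^{1-1/p}.$$
*If $\epsilon\le1-2^{-1/q}$, then also $K_p(d,\epsilon)\le(1-\epsilon)d^{1-1/p}$.*

*Proof.* Take the standard Gaussian population. Let $b=\lfloor\sqrt d\rfloor$, $\ell=\lceil2\log_2d\rceil$ and $n=d-\ell b$. Split the last $\ell b$ coordinates into blocks $B_1,\dots,B_\ell$ of size $b$, and put
$$z_j(x)=b^{-1/q}\sum_{i\in B_j}x_i.$$
Each $z_j$ is fair under $D_p$. Its variance $b^{1-2/q}$ grows as a positive power of $d$, since $q>2$.

Map the $2^\ell$ sign patterns to $\{1,\dots,n\}$ as evenly as possible, and let $J(x)$ be the image of the sign pattern of $z(x)$. Then $\Pr[J=i]\le1/n+2^{-\ell}=(1+o(1))/d$. With $R=\ln d$, define
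$$\chi(x)=\min\{1,\min_j|z_j(x)|/R^2\},\qquad H(x)=\chi(x)\operatorname{clip}_{[-R,R]}(x_{J(x)}).$$

If $z(x)$ and $z(y)$ have the same sign pattern, then $|H(x)-H(y)|\le(1+1/R)|x-y|_p$. If their signs differ in position $j$, then
$$|H(x)|+|H(y)|\le\frac{|z_j(x)|+|z_j(y)|}{R}=\frac{|z_j(x)-z_j(y)|}{R}\le\frac{|x-y|_p}{R}.$$
Thus $h=H/(1+1/R)$ is fair under $D_p$.

The variable $u(x)=x_{J(x)}$ is standard normal and independent of $z$. Since $\Pr[\chi<1]\le\ell R^2b^{1/q-1/2}\to0$, we have $\|h-u\|\to0$. Suppose that $g\in\mathcal F_w$ and $\|h-g\|\le\epsilon$. Because $J$ does not depend on $x_1,\dots,x_n$, Gaussian integration by parts gives
$$1-\epsilon-o(1)\le\langle u,g\rangle=\sum_{i\le n}\mathbb E[\mathbf 1_{J=i}\,\partial_ig]\le(1+o(1))\frac{|w|_1}{d}.$$
The lower bound follows from $|w|_1/d\le d^{-1/q}|w|_q$.

For the upper bound, set every weight to $1-\epsilon\ge2^{-1/q}$. If $|\nabla h|_q\le1$, at most one partial derivative exceeds this weight in absolute value, and it does so by at most $\epsilon$. Now apply (6). ∎

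## 5 Gaussian Smoothing

The bounds so far locate the threshold but do not give the optimal inflation at $p=2$. We first find it for smoothed classifiers, and then reduce the general case to smoothed models.

**Definition 5 (Gaussian smoothing).** For $s>0$, the *smoothed model* is $G_sf(x)=\mathbb E f(x+\sqrt sZ)$, where the expectation is over a standard Gaussian vector $Z$.

For $f:\mathbb R^d\to\{0,1\}$, the model $G_sf$ is fair under $(2\pi s)^{-1/2}D_2$ [Yeom and Fredrikson, 2020, Theorem 5]. The classifiers $\mathbf 1[x_i\ge0]$ show that an $L^1$ metric valid for all $f$ needs every weight to be at least $(2\pi s)^{-1/2}$.

### 5.1 Smoothed Classifiers

**Theorem 5 (Smoothed models).** *Let $0<t<s$, and suppose that $\|f\|_{L^2(\mu_s)}\le B\sqrt{s-t}$. Then for all $\epsilon>0$,*
$$\kappa_2(G_sf,\epsilon)\le B(B/\epsilon)^{2/t}.$$
*In particular, for fixed $s$, every binary classifier $f$ has $\kappa_2(G_sf,\epsilon)\le\epsilon^{-2/s-o(1)}$ as $\epsilon\to0$, uniformly in $f$, $\mu$ and $d$.*

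*Proof.* We first show that every bounded smooth $F$ with bounded derivatives satisfies
$$\|G_tF\|_{L^{2+t}(\mu)}\le\|F\|_{L^2(\mu_t)}. \tag{7}$$
Replacing $F$ by $\sqrt{F^2+\eta}$ and letting $\eta\to0$, we may assume that $F$ has a positive lower bound. For $0\le\tau\le t$, let
$$F_\tau=G_{t-\tau}F,\qquad r=1+\frac{1+t}{1+\tau},\qquad N(\tau)=\|F_\tau\|_{L^r(\mu_\tau)}.$$
The density of $\mu_\tau$ solves the heat equation, while $\partial_\tau F_\tau=-\frac12\Delta F_\tau$. Differentiation therefore gives
$$N^r(\ln N)'=\frac{r'}{r^2}\operatorname{Ent}_{\mu_\tau}(F_\tau^r)+\frac{r-1}2\int F_\tau^{r-2}|\nabla F_\tau|^2\,d\mu_\tau.$$
By (1), the entropy is at most $(1+\tau)r^2/2$ times the integral. Since $r'=-(r-1)/(1+\tau)$, the right-hand side is nonnegative. Thus $N(0)\le N(t)$, which is (7).

Now suppose that $f$ is bounded, and put $h=G_sf$. The formula $\nabla G_\tau f(x)=\tau^{-1/2}\mathbb E[Zf(x+\sqrt\tau Z)]$ and Bessel's inequality give $|\nabla G_\tau f|^2\le G_\tau(f^2)/\tau$. Let $c_i=\|\partial_ih\|_{L^{2+t}(\mu)}$. Since $\partial_ih=G_t\partial_iG_{s-t}f$, inequality (7) implies
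$$\sum_ic_i^2\le\int|\nabla G_{s-t}f|^2\,d\mu_t\le B^2.$$
For $w=Mc$, we have $\mathbb E(|\partial_ih|-w_i)_+^2\le M^{-t}c_i^2$. With $M=(B/\epsilon)^{2/t}$, inequality (6) gives $\operatorname{dist}(h,\mathcal F_w)\le\epsilon$, and $|w|\le MB$.

For unbounded $f$, apply this to its truncations, whose smoothed models converge to $G_sf$ in $L^2(\mu)$. The resulting weights are bounded, and the approximating models are bounded in $H^1$, so we can pass to a weak limit along a subsequence. For the last claim, take $t=s(1-1/\ln(1/\epsilon))$ and $B=(s-t)^{-1/2}$. ∎

Theorem 6 shows that the exponent cannot be improved. Its classifier adds up the evidence that individual features are unusually large.

**Theorem 6.** *Fix $s>0$. For each sufficiently small $\epsilon$, there are $d$ and $f:\mathbb R^d\to\{0,1\}$ such that $\kappa_2(G_sf,\epsilon)\ge\epsilon^{-2/s+o(1)}$ on the standard Gaussian population.*

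*Proof.* Let $Z,Z'$ be independent standard normal variables, and let $Y=Z+\sqrt sZ'$. For large $R$, define
$$\xi(x)=\min\{1,(x-R+1)_+\},\qquad \bar\xi=\xi-\mathbb E\xi(Z),\qquad \psi(y)=\mathbb E[\bar\xi(Z)\mid Y=y].$$
Each of $\mathbb E\xi$, $\|\bar\xi\|^2$ and $\mathbb E|\xi'|$ is at most $\Pr[Z\ge R-1]\le e^{-R^2/2+R}$.

Put $m^2=\mathbb E\psi(Y)^2$. Two conditionally independent copies $Z_1,Z_2$ of $Z$ given $Y$ are jointly Gaussian with correlation $1/(1+s)$. Integrating their density over $[R,R+1]^2$ gives
$$m^2=\mathbb E[\xi(Z_1)\xi(Z_2)]-(\mathbb E\xi)^2\ge\exp\Big(-\frac{1+s}{2+s}R^2-O(R)\Big),$$
since the subtracted term is of smaller order. Consequently,
$$\frac m{\|\bar\xi\|}\ge\exp\Big(-\frac{sR^2}{4(2+s)}-O(R)\Big),\qquad\frac m{\mathbb E|\xi'|}\ge\exp\Big(\frac{R^2}{2(2+s)}-O(R)\Big). \tag{8}$$
By the first bound, we can choose $R$ with $R^2=(1-o(1))\frac{4(2+s)}s\ln\frac1\epsilon$ such that $\epsilon\|\bar\xi\|\le m/6$.

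Let $f(y)=\mathbf 1[\sum_i\psi(y_i)\ge0]$ and $u(x)=d^{-1/2}\sum_i\bar\xi(x_i)$. For independent copies $Y_i$ of $Y$, the central limit theorem gives
$$\langle u,G_sf\rangle=\mathbb E\Big(d^{-1/2}\sum_i\psi(Y_i)\Big)_+\longrightarrow\frac m{\sqrt{2\pi}}.$$
Fix $d$ so large that this quantity is at least $m/3$. If $\operatorname{dist}(G_sf,\mathcal F_w)\le\epsilon$, then (3) gives $|w|\,\mathbb E|\xi'|\ge m/6$. The second bound in (8) completes the proof. ∎

### 5.2 Arbitrary Fair Models

We now determine the inflation at the threshold, including the leading constant in its exponent.

**Theorem 7 (Euclidean metric).** *As $\epsilon\to0$,*
$$\frac1{\epsilon^2}-O\Big(\frac1\epsilon\Big)\le\ln K_2(\epsilon)\le\frac1{\epsilon^2}+O\Big(\frac{\sqrt{\ln(1/\epsilon)}}{\epsilon}\Big).$$
*The lower bound holds for the standard Gaussian population.*

For a general population, projection onto polynomials is not compatible with differentiation, so the method of Theorem 3 is unavailable. Gaussian smoothing always commutes with differentiation. We therefore approximate the model by a smoothed one, allowing the base function to be large.

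**Lemma 8.** *Let $h\in H^1$ have mean zero and $\|\nabla h\|\le1$. For all $s,k>0$, there is $f$ such that*
$$\|f\|_{L^2(\mu_s)}\le e^{sk/2},\qquad\|h-G_sf\|\le\frac1{(1-e^{-sk})\sqrt k}.$$

*Proof.* Let $X\sim\mu$ and $Y_t=X+\sqrt tZ$, with $Z$ an independent standard Gaussian vector. Define
$$u_t(y)=\mathbb E[u(X)\mid Y_t=y],\qquad b_u(t)=\int u_t^2\,d\mu_t.$$
We claim that for $u\in L^2(\mu)$, $v\in H^1$ and $0\le t\le s$,
$$b_u(t)\le b_u(0)^{1-t/s}\,b_u(s)^{t/s}, \tag{9}$$
$$\langle u,v\rangle-\int u_sv_s\,d\mu_s\le\|\nabla v\|\Big(\int_0^sb_u(t)\,dt\Big)^{1/2}. \tag{10}$$
Conditional expectation is a contraction, so by density we may assume that $u,v\in C_c^\infty$.

Given $Y_t=y$, the law of $X$ has a potential with Hessian at least $(1+1/t)I$. Its centered moments are therefore bounded uniformly in $y$. The spatial derivatives of $u_t$, and those of $U_t$ of order at least two, are polynomials in $1/t$ and in conditional centered moments of $(u(X),X)$. They are thus bounded, locally uniformly in $t>0$. Since $\mu_t$ has Gaussian tails, this justifies the differentiations and integrations by parts below.

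Let $\Lambda=\partial_t-\frac12\Delta+\nabla U_t\cdot\nabla$. Both $e^{-U_t}$ and $u_te^{-U_t}$ solve the heat equation. Hence $\Lambda u_t=0$, and $\frac d{dt}\int\Phi\,d\mu_t=\int\Lambda\Phi\,d\mu_t$ for the functions $\Phi$ below. Direct computation gives
$$\Lambda(u_tv_t)=-\nabla u_t\cdot\nabla v_t,\qquad\Lambda|\nabla u_t|^2=-|\nabla^2u_t|^2-2\nabla u_t\cdot\nabla^2U_t\nabla u_t.$$
Write $\delta_t$ for the adjoint of the gradient under $\mu_t$. Using (2) for $\mu_t$ and the convexity of $U_t$, we obtain
$$\frac d{dt}\int u_tv_t\,d\mu_t=-\int u_t\,\delta_t\nabla v_t\,d\mu_t,\qquad b_v''(t)\ge\int(\delta_t\nabla v_t)^2\,d\mu_t.$$
Consequently,
$$\Big|\frac d{dt}\int u_tv_t\,d\mu_t\Big|\le\sqrt{b_u(t)\,b_v''(t)}. \tag{11}$$

The Poincaré inequality for the conditional law gives
$$0\le b_v(0)-b_v(t)=\mathbb E\operatorname{Var}(v(X)\mid Y_t)\le t\|\nabla v\|^2.$$
Thus $b_v$ is continuous at zero, as is $\int u_tv_t\,d\mu_t$ by polarization. As $b_v$ is convex and nonincreasing, we also have $-\|\nabla v\|^2\le b_v'\le0$, and so $\int_0^sb_v''\le\|\nabla v\|^2$. Integrating (11) proves (10). Taking $v=u$ in (11) shows that $b_u$ is log-convex, which proves (9).

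Now let $Qu=u_s$. The adjoint of $Q:L^2(\mu)\to L^2(\mu_s)$ is $G_s$, so $A=G_sQ$ is self-adjoint with spectrum in $[0,1]$. Write $h=u+P$, where $u$ is the spectral projection of $h$ onto $[0,e^{-sk}]$.

We have $b_u(s)=\langle u,Au\rangle\le e^{-sk}\|u\|^2$. By (9), $b_u(t)\le e^{-tk}\|u\|^2$ for $t\le s$. Applying (10) with $v=h$ yields
$$(1-e^{-sk})\|u\|^2\le\langle u,h-Ah\rangle\le\|u\|/\sqrt k,$$
which is the claimed error bound. The operator $A$ is invertible on the spectral subspace containing $P$, so we may set $f=QA^{-1}P$. Then $G_sf=P$, and
$$\|f\|_{L^2(\mu_s)}^2=\langle P,A^{-1}P\rangle\le e^{sk}\|h\|^2\le e^{sk}$$
by (1). ∎

*Proof of Theorem 7.* For the upper bound, let $h$ be fair under $D_2$, and subtract its mean. Put
$$s=\epsilon\sqrt{\ln(1/\epsilon)},\qquad t=s-s^2,\qquad k=(1+3s)/\epsilon^2.$$
For small $\epsilon$, Lemma 8 gives $\|h-G_sf\|\le(1-s)\epsilon$. We apply Theorem 5 with error $s\epsilon$ and $B=e^{sk/2}/s$ to get
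$$\ln\kappa_2(h,\epsilon)\le\Big(1+\frac2t\Big)\frac{sk}2+O\Big(\frac{\ln(1/\epsilon)}s\Big)=\frac1{\epsilon^2}+O\Big(\frac{\sqrt{\ln(1/\epsilon)}}\epsilon\Big).$$

For the lower bound, we build a model in which each feature matters only when it takes a rare value. Fix a nonzero smooth function $\beta$ supported in $[0,1]$, and let $C=(\int\beta'^2/\int\beta^2)^{1/2}$. Define $R=2/\epsilon-O(1)$ by
$$C+(R+1)/2=1/\epsilon-1.$$
Let $\varphi$ be the standard normal density. Let $\psi$ be the odd function with $\psi(x)=c\,\beta(x-R)\varphi(x)^{-1/2}$ for $x\ge0$, where $c$ is chosen so that $\|\psi'\|=1$. Write $m=\|\psi\|$.

For $x\ge0$, we have $\psi'=c\,\beta'(x-R)\varphi^{-1/2}+x\psi/2$. The triangle inequality gives $1\le(C+(R+1)/2)m$. Since $\psi'$ vanishes on $(-R,R)$, we conclude that
$$m\ge\epsilon+\epsilon^2,\qquad\mathbb E|\psi'|\le\Pr[|Z|\ge R]^{1/2}\le e^{-R^2/4}. \tag{12}$$

Let $u(x)=d^{-1/2}\sum_i\psi(x_i)$, which has mean zero and norm $m$. We show that, as $d\to\infty$ with $\psi$ fixed, $u$ is arbitrarily close to a model that is fair under $D_2$. By Chebyshev's inequality, the set
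$$\Omega=\{x:|\nabla u(x)|\le1+d^{-1/4},\ |u(x)|\le d^{1/4}\}$$
has probability $1-o(1)$.

Consider $x,y\in\Omega$. If $|x-y|\ge2d^{1/4}$, then $|u(x)-u(y)|\le|x-y|$. Otherwise, because $\nabla^2u$ has operator norm at most $\|\psi''\|_\infty/\sqrt d$, the gradient on the segment from $x$ to $y$ has norm at most
$$\lambda=1+(1+2\|\psi''\|_\infty)d^{-1/4}.$$
Thus $u$ is $\lambda$-Lipschitz on $\Omega$, and $\tilde u(x)=\inf_{y\in\Omega}(u(y)+\lambda|x-y|)$ is a $\lambda$-Lipschitz extension [McShane, 1934].

The gradient of $\tilde u-u$ vanishes almost everywhere on $\Omega$ and has norm at most $\lambda+\|\psi'\|_\infty$ elsewhere. By (1), $\operatorname{Var}(\tilde u-u)\to0$. Hence $h=(\tilde u-\mathbb E\tilde u)/\lambda$ is fair under $D_2$ and satisfies $\|h-u\|\le\epsilon^2/2$ for large $d$.

If $\operatorname{dist}(h,\mathcal F_w)\le\epsilon$, then (3) and (12) give
$$|w|\,e^{-R^2/4}\ge m(m-\epsilon^2/2-\epsilon)\ge\epsilon^3/2.$$
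The result follows because $R^2/4=\epsilon^{-2}-O(\epsilon^{-1})$. ∎

## 6 Practical Considerations

If the original model outputs probabilities, the new model can be clipped to $[0,1]$ without increasing its error or its weights. The assumption on the population is harder to relax. With exponential tails, the dimension-free regime disappears even for independent features.

**Theorem 9.** *Let the features be independent standard exponential variables, and let $h(x)=\max_ix_i$. If $g\in\mathcal F_w$ and $\|h-g\|\le1/2$ under this distribution, then for every $1\le p\le\infty$,*
$$|w|_q\ge\frac{d^{1-1/p}}{2+2\ln d}.$$

*Proof.* The maximum has mean $\sum_{j\le d}1/j\le1+\ln d$ and variance $\sum_{j\le d}1/j^2\ge1$. Hence $\operatorname{Cov}(h,g)\ge1/2$.

Let $\Sigma=\sum_iX_i$. Since $h/\Sigma$ is independent of $\Sigma$, and $\Sigma$ has mean and variance $d$, we have $\operatorname{Cov}(h,\Sigma)=\mathbb Eh$. Both $h$ and $\sum_iw_ix_i-g$ are nondecreasing in each coordinate, so their covariance is nonnegative by the inequality of Harris [1960]. By symmetry,
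$$\frac12\le\sum_iw_i\operatorname{Cov}(h,X_i)=\frac{|w|_1}d\,\mathbb Eh\le d^{-1/q}|w|_q(1+\ln d).\qquad∎$$

Two questions are left open. For $p>2$ and non-Gaussian populations, we only place $\ln K_p(\epsilon)$ between the orders $\epsilon^{-2}$ and $\epsilon^{-4}$. In addition, the upper bounds establish existence. The weights in Theorem 1 are averages that can be estimated from sampled gradients, but we give no efficient way to evaluate the new model. The lower bounds apply to every post-processing method, whatever its running time or its access to the model.
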